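# The Valley Law: Which Curricula Lead to Analogical Reasoning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has memorized the premises of an analogy may or may not draw the conclusion, depending on the order in which it met them. We determine this dependence for a one-block transformer with all parameters trained, for every graph of premises and every curriculum. First, a wide model draws a conclusion if and only if it is supported by a path of premises whose training phases first decrease and then increase. Otherwise its accuracy is at chance. Second, order can extend reasoning exponentially. At width $d$, joint training with identity bridges composes $(\tfrac14+o(1))\log d/\log\log d$ hops, and this threshold is sharp. One ordered pass over the same facts, from a small initialization, reaches $d^{\Omega(1)}$ hops. Third, one additional trainable linear layer replaces the valley condition by plain connectivity.

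## 1 Introduction

Language models acquire facts at different times, and we expect them to combine these facts later. Suppose a model is taught that *a trout has gills*, that *a salmon has gills*, and that *a salmon is a fish*. Will it conclude that *a trout is a fish*?

Xu, Yan and Zhang (2026) studied this three-premise problem in a one-block transformer trained layer by layer. They analyzed joint training and two sequential curricula, and found that one of the two fails. They attributed success to *feature resemblance* between the two entities, and concluded that similarity has to be learned before attribution. Their examples raise a general question:

*Given any collection of premises and any order of training, which conclusions does the model draw?*

The answer is combinatorial. View each premise as an edge between an entity and an attribute.

**Definition 1 (Valley).** A path of premises $e_1,\dots,e_\ell$ is a *valley* if there are phases $p_1,\dots,p_\ell$, with $e_i$ trained in phase $p_i$, such that for some $j$
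$$p_1\ge\dots\ge p_j\le\dots\le p_\ell .$$

> **The Valley Law.** Training on a premise makes its two ends exchange features. An entity and an attribute become associated exactly when both have inherited features from a common source, that is, when a valley joins them.

We develop this law in three directions.

- **Arbitrary curricula.** The law is an exact dichotomy between zero error and chance (Theorem 1). It also holds with the architecture and full-vocabulary loss of Xu et al., at polynomial width and training time (Theorem 2). It shows that attribution may come first, and that resemblance between entities does not imply analogy.
- **Multi-hop reasoning.** Joint training has a sharp sublogarithmic horizon (Theorem 3). An ordered curriculum on the same facts reaches exponentially further (Theorem 4).
- **Depth.** With one or more additional linear layers, a wide model draws every connected conclusion under every order (Theorem 5).

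### 1.1 Related work

**Theory of out-of-context reasoning.** The closest work is Xu et al. (2026), whose data format and block we adopt. They treat paths of at most three premises, and their sequential results freeze the value matrix in the second phase. Huang et al. (2025) explain attribute transfer through a nuclear-norm margin problem. Lin, Chen and Xu (2026) introduce the identity bridge and analyze two hops in the same way. These margin problems do not depend on the order of the data. Feng, Russell and Steinhardt (2025) observe a different ordering effect in pretrained models.

**Connectivity and depth.** In matrix completion, Bai, Zhao and Zhang (2024) relate implicit bias to connectivity of the observed entries. Shin and Yun (2026) show that depth couples the dynamics of different entries, and that depth-two models pretrained on disconnected entries can fail to reach low rank later. Rydel (2026) studies how a linking fact unlocks inferences between separately learned structures. We give a necessary and sufficient condition for each individual inference under any curriculum.

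**Curricula.** Abbe, Cornacchia and Lotfi (2023) prove an advantage for presenting easy examples first. In our separation, every example is an atomic fact of the same difficulty.

**Techniques.** Time-respecting paths come from temporal networks (Kempe, Kleinberg and Kumar, 2002). Permutation symmetry is used by Huang et al. and Lin et al., and deterministic limits of wide linear networks appear in Chizat et al. (2024). Our locality estimate follows the idea of Lieb and Robinson (1972). Our expansion of the Wishart density follows Bubeck et al. (2016).

**Notation.** We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_u$ is a standard basis vector.

## 2 Chains of Analogies: Data Structure and Evaluation

A *premise graph* is a finite simple bipartite graph. Its $\nu$ vertices are *entity roles* and *attribute roles*, and its edges are *premises*. Each role $x$ has $N\ge2$ instances $x_1,\dots,x_N$. Entity instances are input tokens, and attribute instances are output labels.

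Each premise $e=(a,b)$ has a relation token $r_e$, which *belongs to* the attribute role $b$. Premises may share a relation token only if they share their attribute role. All input tokens have orthonormal embeddings in $\mathbb R^d$.

**Training dataset (premises).** Premise $e=(a,b)$ contributes
$$\mathcal S_e=\{([a_i\ r_e],\,b_i)\}_{i\in[N]}.$$

**Test dataset (conclusion).** A *query* $(a,c)$, posed with a relation $r$ belonging to $c$, has test set $\{([a_i\ r],\,c_i)\}_{i\in[N]}$.

**Examples.** The analogy of Xu et al. is the path $a-b-a'-c$. Its edges, in order, are their similarity premises $\mathcal S_1,\mathcal S_2$ and their attribution premise $\mathcal S_3$.

A $k$-hop problem with identity bridges is a path of $\ell=2k-1$ premises. Each intermediate entity appears once as a label and once as an input, and its bridge joins these two roles. As in their two-hop test, the prompt consists of the first entity and the last relation.

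## 3 Setup

### 3.1 The transformer block

On the prompt $[u\ r]$, the score of label $y$ is
$$f_y=\frac\lambda m\sum_{l=1}^m\phi\big(\langle w_{y,l},\,H_L\cdots H_1V(\alpha_1u+\alpha_2r)\rangle\big),\qquad 
(\alpha_1,\alpha_2)=\operatorname{softmax}\Big(\frac{u^\top Zr}{\sqrt d},\frac{r^\top Zr}{\sqrt d}\Big).$$
Here $Z,V,H_1,\dots,H_L\in\mathbb R^{d\times d}$, $\lambda>0$, and $\phi$ is continuously differentiable with $\phi'>0$. The block of Xu et al. is the case $L=0$, $\phi(z)=z$. We take $L=0$ until Section 6.

### 3.2 Loss functions

We use cross-entropy with one of two normalizations. The *candidate softmax* ranges over the $N$ instances of the attribute role that the relation belongs to. The *full softmax*, used by Xu et al., ranges over $d$ labels. These are the instances of all attribute roles, together with unused labels. We use the candidate softmax except in Theorem 2.

The model predicts the highest-scoring label in the same range, breaking ties uniformly. We write $\mathrm{err}(a,c)$ for its zero-one error on the test set.

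### 3.3 Initialization and conditions

The entries of $Z$, $V$ and $w_{y,l}$ are independent $\mathcal N(0,\sigma_0^2)$, and $H_1=\dots=H_L=I$. For learning rate $\eta$, define the effective initialization scale and step size
$$s=\frac{\lambda\sigma_0^2d}{2\sqrt m},\qquad h=\frac{\lambda\eta}{2\sqrt m\,N}.$$
Constant $s$ corresponds to the usual variance $\Theta(1/d)$. The one-layer experiments of Xu et al. have $s\approx0.54$, while their theorems use a different scaling. Our quantitative results assume the following.

**Condition 1.** $L=0$, $\phi(z)=z$, $m$ and $\lambda$ are fixed, $s\le1$, and $h\le d^{-1/100}$.

## 4 Sequential Training for Analogical Reasoning

### 4.1 Training algorithm

A *curriculum* has phases $p=1,\dots,P$. Phase $p$ has a set $\mathcal P_p$ of *active* premises with weights $\mu_{p,e}>0$. Every premise is active in at least one phase. Phase $p$ runs $T_p$ steps of gradient descent, on all parameters at once, with loss
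$$\mathcal L_p=\frac1N\sum_{e\in\mathcal P_p}\mu_{p,e}\sum_{(\mathbf X,y)\in\mathcal S_e}-\log\operatorname{softmax}(f(\mathbf X))_y .$$

### 4.2 Main results

**Theorem 1 (Valley law).** Fix a premise graph, $N,m,\lambda,\phi$, any $s,h>0$, and a curriculum with every $T_p\ge\nu+4$. For every query $(a,c)$:

- If a valley joins $a$ and $c$, then $\mathbb P[\mathrm{err}(a,c)=0]\to1$ as $d\to\infty$.
- Otherwise $\mathbb E\,\mathrm{err}(a,c)=1-1/N$ exactly, at every width $d$.

The following consequences come directly from Definition 1.

**Corollary 1.** Suppose each premise is trained in exactly one phase.

- The three-premise analogy fails if and only if $\mathcal S_2$ comes strictly after both $\mathcal S_1$ and $\mathcal S_3$.
- Two-hop reasoning fails if and only if the identity bridge comes strictly after both hops.
- For a path of $\ell$ premises trained one at a time, exactly $2^{\ell-1}$ of the $\ell!$ orders succeed.

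The failure found by Xu et al. therefore persists when nothing is frozen. Its cause is that the *middle* premise comes last. Training on attribution first and on both similarity premises afterwards succeeds. Their failing curriculum is also repaired by replaying $\mathcal S_1$ alone, although the model already classifies $\mathcal S_1$ perfectly.

**Proposition 1 (Feature similarity).** In the setting of Theorem 1 with $\phi(z)=z$, let $a\ne a'$ be entity roles. The final cosine similarity of $Va_i$ and $Va_i'$ converges in probability to a constant. This constant is positive if a valley joins $a$ and $a'$, and zero otherwise.

Every path of two premises is a valley. So under end-to-end training, even the failing curriculum makes the two entities resemble each other. This is consistent with the end-to-end experiment in Appendix B of Xu et al., which reports similarity $0.44$ and success rate $0.67\%$ for that curriculum.

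The full softmax couples all labels in every phase, so the exact symmetry behind Theorem 1 is lost. The law nevertheless survives, with each phase trained to small loss.

**Theorem 2 (Valley law for the full softmax).** Assume Condition 1, and fix the premise graph, the sets $\mathcal P_p$, their weights and $s$. There is a constant $C$ such that the following holds whenever
$$N\ge C,\qquad N^C\le d\le\exp(N^{1/10}),\qquad N^3\le hT_p\le N^{10}\ \text{ for all }p.$$

- With probability at least $1-1/d$, at the end of each phase every example presented so far has loss at most $N^{-2}$.
- With the same probability, $\mathrm{err}(a,c)=0$ for every query joined by a valley.
- Every other query has $\mathbb E\,\mathrm{err}(a,c)\ge1-(1+d^{-1/16})/N$.

## 5 Multi-Hop Reasoning through Analogy

Under joint training every path is a valley, so every fixed number of hops is solved at sufficient width. We now ask how many hops a given width supports.

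### 5.1 Data structure

The premise graph is a path $a=x^0,x^1,\dots,x^\ell=c$, and all weights are $1$. We assume Condition 1, fix $N$, and let $d\to\infty$. *Joint training for time $\tau$* is a phase of $\tau/h$ steps with all premises active.

The query *succeeds* if $\mathbb P[\mathrm{err}(a,c)=0]\to1$. It *fails* if $\mathbb E\,\mathrm{err}(a,c)\ge1-1/N-o(1)$. Below, $c_*>0$ is a sufficiently small absolute constant.

### 5.2 Main results

**Theorem 3 (The horizon of joint training).** Train jointly for time $\tau\ge1$.

(a) Fix $s$ and $\varepsilon>0$, and let $\tau\le d^{\log d}$. The query succeeds if
$$\ell\le(\tfrac12-\varepsilon)\frac{\log d}{\log\log d},$$
and fails if
$$(\tfrac12+\varepsilon)\frac{\log d}{\log\log d}\le\ell\le d^{c_*}.$$

(b) For all $s\in[d^{-c_*},1]$ and $\tau\le\exp(d^{c_*})$, the query fails if $\log d\le\ell\le d^{c_*}$.

Since $\ell=2k-1$, the threshold in (a) is $\frac14\log d/\log\log d$ hops. By (b), a small initialization and a very long training time together still leave the horizon logarithmic. Changing the order has a much larger effect.

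**Theorem 4 (An ordered pass reaches exponentially further).** Let $s=d^{-c_*}$ and $\ell\le d^{c_*/5}$. For $j=1,\dots,\ell$ in turn, train on the premise $\{x^{j-1},x^j\}$ alone for $\lceil\operatorname{arsinh}(1)/h\rceil$ steps. Then train jointly for any time $\tau\in[1,\exp(d^{c_*})]$. The query succeeds.

In both theorems the final training loss is $o(1)$ with high probability if $\tau\ge d$. Hence, for $\log d\le\ell\le d^{c_*/5}$, two runs with the same facts, initialization and step size both fit the data. The run with the ordered pass answers every test prompt, and the other does no better than chance.

## 6 Curricula in Deeper Networks

In one block, features travel only along active premises. A hidden matrix also stores earlier associations, and so it can transmit features along premises that are no longer being trained.

**Theorem 5 (Depth replaces valleys by paths).** Take the setting of Theorem 1 with any fixed $L\ge1$.

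- If $a$ and $c$ are connected in the premise graph, then $\mathbb P[\mathrm{err}(a,c)=0]\to1$ as $d\to\infty$, whatever the order.
- Otherwise $\mathbb E\,\mathrm{err}(a,c)=1-1/N$ at every width.

This theorem determines the sign of the limiting margin. The margin may be small, so order can still matter in deep models of moderate width.

## 7 Conclusion

In a wide one-block transformer, a curriculum yields exactly the conclusions supported by valleys. On long chains, order can change the reach of reasoning exponentially, and an additional layer changes which conclusions are reachable at all. The results concern orthonormal embeddings and premises with $N$ symmetric instances. We have not optimized the exponents. Theorems 3–5 are proved only for the candidate softmax.

---

## A Proof Roadmap and Gradient Computations

### A.1 Proof roadmap

We compare training with an *ideal run* that starts from exactly orthogonal vectors. On differences between instances, every update of this run has nonnegative coefficients. Nothing cancels, so success is decided by supports. Together with a symmetry argument, this proves Theorems 1 and 5 (Appendix B).

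Appendix C makes the comparison quantitative. It also shows that a signal well below $d^{-1/2}$ gives only chance accuracy. Appendices D and E apply these tools to Theorems 2–4.

Let $\mathcal C_0(x)=\{x\}$. Let $\mathcal C_p(x)$ be the union of $\mathcal C_{p-1}(x')$ over all $x'$ in the component of $x$ under $\mathcal P_p$. The *cone* $\mathcal C(x)=\mathcal C_P(x)$ consists of the roles reachable from $x$ along nonincreasing phases. For $x\neq x'$,
$$\text{a valley joins }x\text{ and }x'\iff\mathcal C(x)\cap\mathcal C(x')\ne\emptyset .$$
In one direction, split the valley at its bottom. In the other, concatenate the two routes and erase loops.

### A.2 Gradient computation

By orthonormality, gradient descent acts on $v_u=Vu$ and $\zeta_{u,r}=u^\top Zr$ as free parameters. At initialization their entries are independent $\mathcal N(0,\sigma_0^2)$.

Consider the candidate softmax. Let $\mathsf V$ have rows $v_u$, and let $\mathsf W$ have rows $w_{y,l}$ for the attribute labels $y$. Put $H=H_L\cdots H_1$, $M=\mathsf WH\mathsf V^\top$ and $Q=-\eta\,\partial\mathcal L_p/\partial M$. The increments in one step are
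$$\Delta\mathsf V=Q^\top\mathsf WH,\qquad\Delta\mathsf W=Q\mathsf VH^\top,\qquad\Delta H_k=(H_L\cdots H_{k+1})^\top\mathsf W^\top Q\mathsf V(H_{k-1}\cdots H_1)^\top.\tag{1}$$
If $(a,b)$ is active, then $Q[(b_j,l),a_i]$ is a positive multiple of $\mathbf 1_{i=j}-\mathrm{pr}_{ij}$, where $\mathrm{pr}_{ij}$ is the predicted probability of $b_j$ on the $i$-th example. Otherwise this entry is zero.

In the *ideal run*, attention is fixed at $(\frac12,\frac12)$. The initial rows of $\mathsf V$ and $\mathsf W$ are $\sigma_0\sqrt d$ times distinct standard basis vectors, indexed by the rows themselves.

**Lemma 1.** In the setting of Theorem 1 or 5, the final scores and the inner products of the rows converge in probability to those of the ideal run.

*Proof.* By (1), all rows stay in the span of the initial rows. Each $H_k$ preserves this span and is the identity on its complement. In the Gram–Schmidt basis of the span, the initial rows converge in probability to the ideal ones, and $\zeta\to0$. A training step is a continuous function of these finitely many coordinates and of $d^{-1/2}$. At $d^{-1/2}=0$ it is the ideal step. The number of steps is fixed. ∎

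All matrices of the ideal run commute with simultaneous permutations of the instance indices. Call the entity roles and the pairs $(b,l)$ *nodes*. The *contrast space* has the orthonormal basis $(\mathbf e_{x_1}-\mathbf e_{x_2})/\sqrt2$, indexed by nodes $x$. It is the $-1$ eigenspace of the transposition $(1\,2)$, so (1) restricts to it.

The restriction of $Q$ has entries $Q[(b_1,l),a_1]-Q[(b_2,l),a_1]$. These are positive on active premises and zero elsewhere. Hence **the restrictions of $\mathsf V,\mathsf W,H_1,\dots,H_L$ are entrywise nonnegative and nondecreasing in time.**

Write $v_a$ and $w_{c,l}$ for the restricted rows. For $j\ne i$,
$$M[(c_i,l),a_i]-M[(c_j,l),a_i]=w_{c,l}^\top Hv_a ,$$
while $M[(c_j,l),r]$ does not depend on $j$. Since $\phi$ is increasing, Lemma 1 gives zero error with probability tending to one whenever
$$w_{c,l}^\top Hv_a>0\quad\text{for all }l.\tag{2}$$

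## B Proofs of the Valley Law and the Depth Theorem

### B.1 Proof of Theorem 1

**With a valley.** Fix $l$ and identify each attribute role $b$ with the node $(b,l)$. A step adds to each restricted row a positive multiple of the rows of its active neighbors. After a phase, the support of row $x$ therefore contains the previous supports of all rows in its active component. By induction its final support contains $\mathcal C(x)$. Intersecting cones give (2).

**Without a valley.** Divide the parameters into blocks. The block of an entity role consists of its vectors $v_u$. The block of an attribute role consists of its vectors $w_{y,l}$ and, for each of its relations $r$, the vector $v_r$ and the scalars $\zeta_{u,r}$ used in training. The loss of a premise involves only the blocks of its two ends. By induction on phases, the final block of $x$ is a function of the initial blocks in $\mathcal C(x)$.

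Relabel the instances in the initial blocks of $\mathcal C(a)$ by a permutation. Relabel the scalars $\zeta_{a_i,r}$ of the test prompts in the same way. These scalars are never trained, since $(a,c)$ is not a premise. The operation preserves the law of the initialization.

Its effect on the final block of $a$ is the same as that of a global relabeling, so it permutes the vectors $v_{a_i}$. It leaves the final block of $c$ unchanged, because the cones are disjoint. Thus the law of the prediction on $[a_i\ r]$ does not depend on $i$, and the expected accuracy is
$$\frac1N\sum_i\mathbb P\big[[a_1\ r]\text{ is answered by }c_i\big]=\frac1N.\qquad∎$$

### B.2 Proof of Theorem 5

**Connected roles.** Link the nodes $a$ and $(b,l)$ whenever $(a,b)$ is a premise. We claim that after each phase the restricted $H$ is positive on all pairs of nodes in a common component of the links presented so far. This holds initially, since $H=I$.

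Each restricted $H_k$ is entrywise at least $I$, so $H$ is entrywise at least $H_1$. By (1), a step with an active link $(a,\beta)$ has three effects:

- $\operatorname{supp}v_a$ absorbs $\operatorname{supp}(H^\top w_\beta)$;
- $\operatorname{supp}w_\beta$ absorbs $\operatorname{supp}(Hv_a)$;
- $\operatorname{supp}H$ absorbs $\operatorname{supp}w_\beta\times\operatorname{supp}v_a$.

Assume the claim before a phase. After two steps, for every active link $(a,\beta)$, the supports of both $v_a$ and $w_\beta$ contain the old components of $a$ and $\beta$. After the third step, $\operatorname{supp}H$ contains every link presented so far, in both directions.

From then on, $\operatorname{supp}v_a\cap\operatorname{supp}w_\beta$ gains all its neighbors at every step. It fills the new component within $\nu$ steps, and one more step makes $H$ positive on that component. A component without an active link is an old component. This proves the claim.

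Finally, $w_{c,l}$ and $v_a$ are positive in their own coordinates, so (2) holds.

**Disconnected roles.** Relabeling the instances in the component of $a$ preserves every $\mathcal L_p$ and the law of the initialization. It fixes $r$ and all $c_j$. So the law of the prediction on $[a_i\ r]$ again does not depend on $i$. ∎

## C Useful Lemmas and Preliminaries

From now on $L=0$ and $\phi(z)=z$. The total number of steps is $T$.

### C.1 Normalization and the reduced dynamics

Put $\kappa=\lambda/(2\sqrt m)$, $\theta_u=\sqrt\kappa\,v_u$ and $\theta_y=\sqrt{\kappa/m}\sum_lw_{y,l}$. Then
$$f_y=\langle\theta_y,\,2\alpha_1\theta_u+2\alpha_2\theta_r\rangle .$$
The vectors $\theta$ start as independent $\mathcal N(0,\frac sdI)$. They follow gradient descent with step size $h_{t,e}$ on each example of $e$, where $h_{t,e}=h\mu_{p,e}$ if $e$ is active and $0$ otherwise. The step size for $\zeta$ differs by the constant factor $1/\kappa$.

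Let $\Theta_t\in\mathbb R^{n\times d}$ collect the rows of the input tokens and attribute labels. A relation row counts as part of the role it belongs to. Let $D$ be the number of unused labels for the full softmax, and let $D=0$ for the candidate softmax.

For a Gram matrix $\Gamma$, define the *model loss*
$$\bar{\mathcal L}_t(\Gamma)=\sum_{e=(a,b)}h_{t,e}\sum_i\Big[-z_{ij}\big|_{j=i}+\log\Big(D+\sum_je^{z_{ij}}\Big)\Big],\qquad z_{ij}=\Gamma[a_i,b_j]+\Gamma[r_e,b_j].$$
Its negative gradient in $\Theta$, at $\Gamma=\Theta\Theta^\top$, is $R_t(\Gamma)\Theta$. The symmetric matrix $R_t$ has nonzero entries
$$R_t[a_i,b_j]=h_{t,e}(\mathbf 1_{i=j}-\mathrm{pr}_{ij}),\qquad R_t[r,b_j]=\sum_{e=(a,b):\,r_e=r}\ \sum_iR_t[a_i,b_j].$$

Write $\Theta_0\Theta_0^\top=s(I+E)$. Gradient descent on the model loss has iterates $s^{-1/2}X^E_t\Theta_0$, where
$$X^E_0=\sqrt s\,I,\qquad X^E_{t+1}=F_t(X^E_t,E),\qquad F_t(X,E)=X+R_t\big(X(I+E)X^\top\big)X .$$
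Set $\Gamma^E_t=X^E_t(I+E)(X^E_t)^\top$. The ideal run is $\bar X_t=X^0_t$, with $\bar R_t=R_t(\Gamma_t^0)$.

The space $\mathbb R^n$ splits orthogonally into $N-1$ copies of the contrast space and the space of permutation-invariant vectors. The latter has basis $N^{-1/2}\sum_i\mathbf e_{x_i}$ and $\mathbf e_r$. Let $\bar R_t$ act on these spaces as $A_t$ and $B_t$, and let $\bar X_t/\sqrt s$ act as $\Phi_t$ and $Y_t$. Then
$$\Phi_{t+1}=(I+A_t)\Phi_t,\qquad Y_{t+1}=(I+B_t)Y_t,\qquad G_t:=s\Phi_t\Phi_t^\top,\qquad\tilde G_t:=sY_tY_t^\top .$$
For any $a,r,c$, the ideal score of $c_j$ on $[a_i\ r]$ is
$$\big(\mathbf 1_{i=j}-\tfrac1N\big)G_t(a,c)+\tfrac1N\tilde G_t(a,c)+\tfrac1{\sqrt N}\tilde G_t(r,c).\tag{3}$$
So $G_t(a,c)$ is the ideal margin among the instances of $c$.

For a premise $e=(a,b)$ in the ideal run, let $q_{t,e}=1-\mathrm{pr}_{ii}$ and $\pi_{t,e}=1-\sum_j\mathrm{pr}_{ij}$. Put $\rho(g)=N/(e^g+N-1)$. Up to symmetry, the only nonzero entries of $A_t$ and $B_t$ are
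$$\begin{aligned}A_t(e)&=h_{t,e}(1-\mathrm{pr}_{11}+\mathrm{pr}_{12})=h_{t,e}\big[\pi_{t,e}+(1-\pi_{t,e})\rho(G_t(e))\big],\\ B_t(e)&=h_{t,e}\pi_{t,e},\qquad B_t(r,b)=\sqrt N\sum_{e:\,r_e=r}h_{t,e}\pi_{t,e}\quad(r\text{ belonging to }b).\end{aligned}\tag{4}$$
Hence $\Phi_t,Y_t,G_t,\tilde G_t$ are entrywise nonnegative and nondecreasing. Any product of consecutive factors of $\Phi_t$ or $Y_t$ is entrywise at most the whole product. We also have $h_{t,e}q_{t,e}\le A_t(e)$, and $e^{-g}\le\rho(g)\le\min(1,Ne^{-g})$ for $g\ge0$.

**Proof of Proposition 1.** Here $D=0$, so $B_t=0$ and $\tilde G_t=sI$. The ideal inner product of $\theta_{a_i}$ and $\theta_{a'_i}$ is $(1-\frac1N)G_T(a,a')$. Row $x$ of $\Phi_T$ has support exactly $\mathcal C(x)$. Apply Lemma 1. ∎

**Lemma 2 (Saturation).** Let $g_0\ge0$, $\epsilon_t\in[0,1]$ and $g_{t+1}\ge g_t+\epsilon_t(s+g_t)$. For every level $g^*>0$,
$$\sum_{t:\,g_t\le g^*}\epsilon_t\le1+2\log(1+g^*/s),\qquad\sum_{t:\,g_t\le g^*}\epsilon_tg_t\le2g^*.$$
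If the entries of $A_t$ are at most $1$, this applies to $g_t=G_t(x,x')$ and $\epsilon_t=A_t(x,x')$ for $x\ne x'$. If moreover the graph is fixed, $s\le1$ and
$$\sum_t\|A_t\|^2+\sum_{x,x'}\ \sum_{t:\,G_t(x,x')>g^*}A_t(x,x')\le\tfrac14,$$
then $\operatorname{tr}G_T=O(1+g^*)$. The same statements hold for $B_t$ and $\tilde G_t$.

*Proof.* The times with $g_t\le g^*$ form an initial segment. Omitting its last time, telescoping gives $\prod(1+\epsilon_t)\le1+g^*/s$ and $\sum\epsilon_tg_t\le g^*$. Now use $\log(1+\epsilon)\ge\epsilon/2$ and restore the last term.

We have $G_{t+1}=(I+A_t)G_t(I+A_t)$. The increment of $G_t(x,x')$ is therefore at least $A_t(x,x')[G_t(x,x)+G_t(x',x')]$. The bracket is at least $\max(2s,2G_t(x,x'))$, which gives the hypothesis. Finally,
$$\operatorname{tr}G_{t+1}-\operatorname{tr}G_t\le2\sum_{x,x'}A_t(x,x')G_t(x,x')+\|A_t\|^2\operatorname{tr}G_t .$$
Summing over $t$ gives $\operatorname{tr}G_T\le O(1+g^*)+\frac12\operatorname{tr}G_T$. ∎

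### C.2 Finite width

Let $J_t$ be the derivative of $F_t(\cdot,0)$ at $\bar X_t$, acting on matrices with the Frobenius norm. It is the identity minus the Hessian of $X\mapsto\bar{\mathcal L}_t(XX^\top)$. The logits are quadratic in $X$, and cross-entropy is convex with Hessian of norm at most $1$. Therefore
$$J_t\Delta=(I+\bar R_t)\Delta-\mathcal N_t\Delta,\qquad\mathcal N_t\succeq0,\qquad\|\mathcal N_t\|\le4N\|\bar X_t\|^2\sum_eh_{t,e}.\tag{5}$$
In particular, $\|J_t\|\le1+\|\bar R_t\|$ whenever $\|\mathcal N_t\|\le1$.

Put $\omega_t=\sum_eA_t(e)$. We call the run *$K$-tame* if $K$ bounds each of
$$n,\quad\log d,\quad1/s,\quad\textstyle\sum_t\omega_t,\quad\max_t\|\bar X_t\|,\quad\max_{t'\le t}\|J_t\cdots J_{t'}\| .$$
For the full softmax we require two further bounds. The first is $\exp(\sum_t\|\bar R_t\|)\le K$. The second is that, at all times and on every training prompt, each *wrong-role* label has ideal score at most $\log K$. A wrong-role label is an instance of an attribute role other than the one asked for.

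We write $O^*(x)$ for $O(K^{C_0}x)$, where $C_0$ is an absolute constant that may change between lines. In this subsection the run is $K$-tame, $d$ is large, and $K$ is at most a sufficiently small fixed power of $d$.

Call a symmetric matrix $E$ *good* if $\|E\|\le K^3d^{-1/2}$, and *typical* if $\|E\|\le10K^2d^{-1/2}$. By Bernstein's inequality for each entry, the actual $E$ is typical with probability at least $1-d^{-2}$.

**Lemma 3 (Stability).** For good $E$, we have $X_t^E=\bar X_t+O^*(d^{-1/2})$. Suppose also that $X_0=\sqrt sI$ and $X_{t+1}=F_t(X_t,E)+O^*(\omega_t\epsilon)$ for $t<t_0$, with $\epsilon\le d^{-1/2}$. Then $X_t=X_t^E+O^*(\epsilon)$ for $t\le t_0$.

*Proof.* When $X$ is within $d^{-1/4}$ of $\bar X_t$, every logit is within $o(1)$ of its ideal value, so $1-\mathrm{pr}_{ii}\le2q_{t,e}$. The first three derivatives of cross-entropy have entries $O(1-\mathrm{pr}_{ii})$. Hence the first two derivatives of $F_t(X,E)-X$ in $(X,E)$ are $O^*(\omega_t)$. In this neighborhood,
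$$F_t(X,E)-F_t(X',E)=J_t(X-X')+O^*(\omega_td^{-1/4}\|X-X'\|),\qquad F_t(X,E)-F_t(X,0)=O^*(\omega_td^{-1/2}).$$

Let $\Delta_t=X_t-X^E_t$. Summing the errors against the products of the $J_t$ gives
$$\max_t\|\Delta_t\|\le O^*(d^{-1/4})\max_t\|\Delta_t\|+O^*(\epsilon),$$
up to and including the first exit from the neighborhood. Thus $\Delta_t=O^*(\epsilon)$. Apply this first to $X_t=\bar X_t$ with $\epsilon=d^{-1/2}$, and then to the given sequence. In both cases the bound rules out an exit. ∎

**Lemma 4 (Tracking).** With probability at least $1-1/d$, the matrix $E$ is typical and the following hold at all times.

- The true score of any $c_j$ on any $[a_i\ r]$ is $\Gamma^E_t[a_i,c_j]+\Gamma_t^E[r,c_j]+O^*(1/d)$. In particular it is within $O^*(d^{-1/2})$ of (3).
- Under the full softmax, unused labels have scores $O^*(d^{-1/2})$.
- On each example of $e$, the incorrect labels have total probability $O(q_{t,e})$.

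*Proof.* We treat the full softmax. For the candidate softmax, the unused and wrong-role terms are absent, and the matrix $\Theta^\perp_t$ below is zero.

*Initialization.* Let $\mathcal T$ be the row span of $\Theta_0$. The unused rows are independent of $\mathcal T$. By Gaussian tail bounds, the following hold with probability $1-O(d^{-2})$:

- each unused row has projection $O^*(d^{-1/2})$ on $\mathcal T$;
- the sum of the unused rows has projection $O^*(1)$ on $\mathcal T$;
- every $\zeta_{u,r}$ is $O^*(d^{-1/2})$;
- the matrix of unused rows has norm at most $3$, so their sum has norm at most $3\sqrt d$.

The last item uses the fact that a standard Gaussian $D\times d$ matrix has norm above $\sqrt D+\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

*Induction hypothesis.* Write $\Theta_t=s^{-1/2}X_t\Theta_0+\Theta_t^\perp$, with the rows of $\Theta_t^\perp$ orthogonal to $\mathcal T$. Assume that up to time $t$ we have $\|X-\bar X\|\le d^{-1/4}$, $\|\Theta^\perp\|\le d^{-1/4}$ and $|\zeta|\le1$, and that each unused row has moved by at most $d^{-1/2}$.

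Then attribute scores are within $O^*(d^{-1/4})$ of their ideal values, and unused scores are $O^*(d^{-1/4})$. Let $\Xi$ be the true softmax normalizer on an example of $e$. Wrong-role labels contribute $O^*(1)$ to it, so $\Xi$ is $1+O^*(d^{-1/4})$ times the ideal normalizer. Since $\pi_{t,e}\le q_{t,e}$ and $D\ge d/2$,
$$1/\Xi=O(q_{t,e}/d).\tag{6}$$
These estimates give the third assertion.

*Small coordinates.* By (6), a step moves each unused row by $O^*(\omega_t/d)$. It moves each $\zeta$ by $O^*(\omega_td^{-1/2})$, because of the factor $1/\sqrt d$ in the attention. The vector of probabilities of unused labels has norm $O(q_{t,e}d^{-1/2})$, and their matrix has norm at most $4$. Hence
$$\Theta^\perp_{t+1}=\big(I+\bar R_t+O^*(\omega_td^{-1/4})\big)\Theta_t^\perp+O^*(\omega_td^{-1/2}).$$
Summing these increments up to time $t+1$, the unused rows have moved by $O^*(1/d)$, and
$$\zeta=O^*(d^{-1/2}),\qquad\alpha_1=\tfrac12+O^*(1/d),\qquad\Theta^\perp=O^*(d^{-1/2}).$$

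*Main coordinates.* It follows that $\Theta_t\Theta_t^\top=X_t(I+E)X_t^\top+O^*(1/d)$, and that each unused score is $O^*(d^{-1/2})$.

In the next sums, $y$ ranges over unused labels. The operator norm bound gives $\sum_yf_y^2=O^*(1)$. Splitting $\sum_y\theta_y$ along $\mathcal T$ and $\mathcal T^\perp$ gives $\sum_yf_y=O^*(1)$. Expanding the exponential, we obtain $\sum_ye^{f_y}=D+O^*(1)$. Likewise $\sum_ye^{f_y}\theta_y$ has projection $O^*(1)$ on $\mathcal T$. With (6), these estimates yield
$$X_{t+1}=F_t(X_t,E)+O^*(\omega_t/d).$$
Lemma 3 now gives $X_{t+1}=X^E_{t+1}+O^*(1/d)$, which closes the induction. ∎

**Lemma 5 (Chance accuracy).** Fix $\gamma\in(0,\frac14]$, and let $K$ be at most a sufficiently small power of $d$, depending on $\gamma$. Let $\mathcal U\ni a$ and $\mathcal W\ni c$ be disjoint sets of roles, identified with their rows and columns. Suppose that for every good $E$ the matrix $X=X_T^E$ satisfies:

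1. Each row $a_i$ has norm $O^*(d^{-\gamma})$ outside $\mathcal U$. Row $r$ and each row $c_j$ have norm $O^*(d^{-\gamma})$ outside $\mathcal W$.
2. $(XX^\top)[a_i,c_j]=O^*(d^{-1/2-\gamma})$ for all $i,j$.
3. These rows change by $O^*(d^{-1/2-\gamma})$ if $E$ is replaced by a good matrix that differs only in the block $E_{\mathcal{UW}}$ and its transpose.

Then the expected test accuracy is at most $(1+d^{-\gamma/4})/N$.

*Proof.* Write $\hat f_{ij}(E)=\Gamma^E_T[a_i,c_j]+\Gamma^E_T[r,c_j]$. Let $\Omega_i$ be the set of typical $E$ with
$$\hat f_{ii}(E)\ge\max_j\hat f_{ij}(E)-d^{-1/2-\gamma}.$$
By Lemma 4, the expected accuracy is at most $\frac1N\sum_i\mathbb P(\Omega_i)+\frac1d$.

Fix $i$. Let $\Pi$ exchange instances $1$ and $i$ in $\mathcal U$, and put $\delta=d^{-1/2-\gamma/2}$. Define $E'$ by changing only the following block and its transpose:
$$E'_{\mathcal{UW}}=\Pi E_{\mathcal{UW}}+\delta\,\mathbf e_{a_1}\mathbf e_{c_i}^\top .$$
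If $E$ is typical, then $E'$ is good.

We compare scores up to errors $O^*(d^{-1/2-\gamma})$. By hypotheses 3 and 1, $\Gamma_T^{E'}[r,c_j]$ agrees with $\Gamma_T^E[r,c_j]$. By hypotheses 1 and 2 and Lemma 3, $\Gamma^E_T[a_i,c_j]$ agrees with
$$\bar X_T[a_i,\mathcal U]\;E_{\mathcal{UW}}\;\bar X_T[c_j,\mathcal W]^\top ,$$
and the same holds for $E'$ and $a_1$. Symmetry gives $\bar X_T[a_1,\mathcal U]\Pi=\bar X_T[a_i,\mathcal U]$. Therefore
$$\hat f_{1j}(E')=\hat f_{ij}(E)+\delta\,\bar X_T[a_1,a_1]\,\bar X_T[c_j,c_i]+O^*(d^{-1/2-\gamma}).$$

Here $\bar X_T[a_1,a_1]\ge\sqrt s$. For $j\neq i$ we have $\bar X_T[c_i,c_i]-\bar X_T[c_j,c_i]=\sqrt s\,\Phi_T(c,c)\ge\sqrt s$. The added term thus favors $i$ by at least $s\delta$, which exceeds the errors. So for $E\in\Omega_i$, the index $i$ is the unique maximizer of $j\mapsto\hat f_{1j}(E')$. **The images of $\Omega_1,\dots,\Omega_N$ are therefore disjoint.**

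The map $E\mapsto E'$ is a coordinate permutation followed by a translation, so it preserves Lebesgue measure. The Wishart density of $E$ is proportional to
$$\exp\Big(\tfrac{d-n-1}2\log\det(I+E)-\tfrac d2\operatorname{tr}E\Big),\qquad\log\det(I+E)=\operatorname{tr}E-\tfrac12\|E\|_F^2+O(n\|E\|^3).$$
The map preserves the trace and changes $\|E\|_F^2$ by $O^*(\delta d^{-1/2})$. It therefore changes the density by a factor $1+O^*(d^{-\gamma/2})$. Hence $\sum_i\mathbb P(\Omega_i)\le1+O^*(d^{-\gamma/2})$. Since $N\le K$, the lemma follows. ∎

## D Proof of the Valley Law for the Full Softmax

In this section the implied constants do not depend on $C$, and $o(1)$ refers to $N\to\infty$. We take $C\ge150$, so that $\sqrt N\,h\le1/N$.

**Invariant part.** Averaging (3) over $j$ and using Jensen's inequality, we get for $e=(a,b)$
$$\pi_{t,e}\le d\exp\big(-\tilde G_t(r_e,b)/\sqrt N\big).$$
Apply Lemma 2 at level $3\sqrt N\log d$. Above this level the weights $B_t(r,b)$ sum to $O(N^{10.5}d^{-2})=o(1)$. Hence, using (4),
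$$\sum_tB_t(r,b)=O(\log N),\qquad\sum_tB_t(e)=O(N^{-1/2}\log N),\qquad\sum_t\|B_t\|^2=o(1).$$
The trace bound gives $\operatorname{tr}\tilde G_T=O(\sqrt N\log d)$. In particular, the middle term of (3) is $o(1)$.

Let $Y_t^\circ$ be the product defining $Y_t$, with the entries $B_t(e)$ deleted and the entries $B_t(r,b)$ kept. It is block diagonal, with one block per role. Telescoping the difference, and bounding partial products entrywise by $Y_T$, gives
$$\|Y_t-Y_t^\circ\|\le\|Y_T\|^2\,O(N^{-1/2}\log N)=O(\log d\,\log N).$$
So if $r$ does not belong to $c$,
$$\tilde G_t(r,c)\le2\|Y_T\|\,\|Y_t-Y_t^\circ\|=O\big(N^{1/4}(\log d)^{3/2}\log N\big)=o(\sqrt N).\tag{7}$$

**Contrast part.** Apply Lemma 2 at level $12\log N$. Above this level $\rho\le N^{-11}$. By (4), the weights $A_t(e)$ there sum to $O(1/N)+\sum_tB_t(e)=o(1)$. Thus $\sum_tA_t(e)=O(\log N)$ and $\sum_t\|A_t\|^2=o(1)$, and so $\operatorname{tr}G_T=O(\log N)$.

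By (3) and (7), wrong-role scores are $O(\log N)$ on all prompts. Also $\sum_t\|\bar R_t\|=O(\log N)$. For large $C$, (5) gives $\|\mathcal N_t\|\le1$. The run is therefore $N^{O(1)}$-tame, and Lemmas 3–5 apply once $C$ is large enough.

**Convergence.** We have
$$\frac{q_{t,e}}{1-q_{t,e}}=De^{-z_{ii}}+(N-1)e^{-G_t(e)},$$
which is nonincreasing in $t$ by (3). Moreover $\sum_th_{t,e}q_{t,e}\le\sum_tA_t(e)=O(\log N)$. Thus $q_{t,e}=O(N^{-3}\log N)$ from the end of the first phase containing $e$ onwards. Lemma 4 gives the loss bound.

**With a valley.** Active premises have $A_t(e)\ge h_{t,e}e^{-G_T(e)}\ge hN^{-O(1)}$. Consider the product of the factors $I+A_t$ over the first $\lfloor1/h\rfloor$ steps of a phase. Its entry between roles at distance $j$ in the active graph is at least
$$\binom{\lfloor1/h\rfloor}{j}\big(hN^{-O(1)}\big)^j=N^{-O(1)}.$$
Hence $\Phi_T(x,x')\ge N^{-O(1)}$ for $x'\in\mathcal C(x)$. Intersecting cones give $G_T(a,c)\ge N^{-O(1)}$.

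The query relation $r$ is used by some premise $(a',c)$. That premise has $q\le\frac12$ at the end, so its correct ideal score is at least $\log D$. By (3), $\tilde G_T(r,c)/\sqrt N\ge\log D-O(\log N)$. On the test prompt, $c_i$ therefore beats every wrong-role and unused label by at least $1$ when $C$ is large. All ideal margins are thus at least $N^{-O(1)}$. For large $C$ this exceeds the error $N^{O(1)}d^{-1/2}$ of Lemma 4.

**Without a valley.** During a phase, the rows of an active component evolve under $F_t$ using only one another and their mutual inner products. By induction on phases, the rows of $X_T^E$ belonging to $x$ are supported on $\mathcal C(x)$. They also depend only on the principal submatrix of $E$ on $\mathcal C(x)$. So the hypotheses of Lemma 5 hold with zero error for $\mathcal U=\mathcal C(a)$ and $\mathcal W=\mathcal C(c)$. Taking $\gamma=\frac14$ completes the proof of Theorem 2. ∎

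## E Proofs for Multi-Hop Reasoning

Here $D=0$. Thus $B_t=0$, and $A_t(e)=h\rho(G_t(e))$ on active premises.

### E.1 Properties during joint training

Let $g_t=\min_eG_t(e)$. The map $g\mapsto g+h\rho(g)(s+g)$ is increasing on $[0,\infty)$ when $h\le1/N$, because $\rho'\ge-\rho$ and $\rho(g)(s+g)\le N$. The increment bound of Lemma 2, applied to each premise, therefore gives
$$g_{t+1}\ge g_t+h\rho(g_t)(s+g_t).$$
On a path, $\|\bar R_t\|\le2h\rho(g_t)$. Above the level $\log(N\tau)$ we have $\rho\le1/\tau$. Summing over the joint phase with Lemma 2,
$$\sum_t\|\bar R_t\|\le\sum_t2h\rho(g_t)\le\Lambda:=4+4\log\Big(1+\frac{\log(N\tau)}s\Big).\tag{8}$$
This bound holds whatever phases came before. Since $\rho(g_t)$ is nonincreasing, it also gives $q_{T,e}\le\Lambda/\tau$. The claims about training loss then follow from Lemma 4, once tameness is checked below.

### E.2 Proof of Theorem 3

In (a) we may assume $\ell\le\log d$, since (b) covers longer paths. In (a) we have $\Lambda=O(\log\log d)$, and in (b) we have $\Lambda+1\le9c_*\log d$.

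In both cases $\|\bar X_t\|\le e^\Lambda$ and $\|\mathcal N_t\|=O(h\ell e^{2\Lambda})\le1$. By (5), the run is $K$-tame, with $K=(\log d)^{O(1)}$ in (a) and $K=d^{O(c_*)}$ in (b).

**Success.** During the first $\lfloor1/h\rfloor$ steps, $\|G_t\|\le e^4$. So $\rho\ge\rho_0:=\exp(-e^4)$ in these steps, and
$$G_T(a,c)\ge s\,\Phi_T(a,c)\ge s\binom{\lfloor1/h\rfloor}{\ell}(\rho_0h)^\ell\ge s\Big(\frac{\rho_0}{2\ell}\Big)^\ell .$$
Below the threshold in (a), this is at least $s\,d^{-1/2+\varepsilon}$ for large $d$. It exceeds the error $O^*(d^{-1/2})$ of Lemma 4.

**Failure.** For good $E$, Lemma 3 and the derivative bounds in its proof give $\sum_t\|R_t(\Gamma_t^E)\|\le\Lambda':=\Lambda+1$. Each $R_t$ links only rows whose roles are equal or adjacent. Put
$$\psi(k)=\sum_{j\ge k}\frac{(2\Lambda')^j}{j!},\qquad\text{so that}\quad\psi(k)\le\Big(\frac{2e\Lambda'}k\Big)^k\ \text{ for }k\ge2\Lambda'.$$

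Expand the product $X_t^E=\sqrt s\,(I+R_{t-1})\cdots(I+R_0)$. Only terms with at least $k$ factors $R$ can connect roles at distance $k$ or more. So each row of $X^E_t$ has norm at most $\psi(k)$ on the roles at distance at least $k$ from it. The same expansion gives $|(X_T^E(X_T^E)^\top)[a_i,c_j]|\le\psi(\ell)$.

Above the threshold in (a), $\psi(\ell)\le d^{-1/2-\varepsilon/2}$ and $\psi(\ell/7)\le d^{-1/15}$. In (b), both quantities are at most $(126e\,c_*)^{(\log d)/7}\le1/d$ for small $c_*$. Take $\gamma=\min(\varepsilon/2,1/15)$ in (a) and $\gamma=1/15$ in (b).

Let $\mathcal U$ and $\mathcal W$ be the roles within distance $\ell/3$ of $a$ and $c$, respectively. Hypotheses 1 and 2 of Lemma 5 follow from the bounds above.

For hypothesis 3, let $E'$ be good and differ from $E$ only between $\mathcal U$ and $\mathcal W$. Suppose the inner product of rows $u$ and $u'$ enters the model loss. Their roles are equal or adjacent, and $\ell/3-1\ge2\ell/7$ for large $d$. So either $u$ is at distance at least $\ell/7$ from $\mathcal U$, or $u'$ is at distance at least $\ell/7$ from $\mathcal W$. The same holds with $u$ and $u'$ exchanged. Therefore
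$$\big(X_t^E(E-E')(X_t^E)^\top\big)[u,u']=O^*(d^{-1/2-\gamma}).$$
It follows that $X^E_{t+1}=F_t(X_t^E,E')+O^*(\omega_td^{-1/2-\gamma})$. Lemma 3 gives hypothesis 3, and Lemma 5 completes the proof. ∎

### E.3 Proof of Theorem 4

Let $\vartheta=\operatorname{arsinh}1$. Our assumptions give $h\ell=o(1)$ and $s\ell^4=o(1)$.

**The ordered pass.** Let $e_j=\{x^{j-1},x^j\}$. Phase $j$ multiplies rows $x^{j-1}$ and $x^j$ of $\Phi$ by
$$\begin{pmatrix}\mathrm{ch}_j&\mathrm{sh}_j\\ \mathrm{sh}_j&\mathrm{ch}_j\end{pmatrix},\qquad\mathrm{ch}_j\pm\mathrm{sh}_j=\prod_{t\in\text{phase }j}\big(1\pm A_t(e_j)\big).$$
Row $x^j$ is untouched before phase $j$. Its value $\xi_j$ at the end of that phase therefore satisfies
$$\xi_j=\mathrm{sh}_j\,\xi_{j-1}+\mathrm{ch}_j\,\mathbf e_{x^j},\qquad\xi_0=\mathbf e_{x^0}.$$

Since $\rho\le1$, we have $\mathrm{sh}_j\le\sinh(\vartheta+h)=1+O(h)$ and $\mathrm{ch}_j\le\sqrt2+O(h)$. All entries of $\xi_j$ are thus at most $\sqrt2+o(1)$. Row $x^j$ changes in at most one more phase of the pass, so every entry of $\Phi_t$ stays below $3$ throughout the pass.

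It follows that $G_t(e)=O(s\ell)$ and $\rho=1-O(s\ell)$ during the pass. Hence $\mathrm{sh}_j=1+O(h+s\ell)=1+o(1/\ell)$, and
$$\xi_\ell(x^0)=\prod_j\mathrm{sh}_j\ge\tfrac12 .$$
The entries of $\Phi_t$ never decrease. After the joint phase we therefore still have
$$G_T(a,c)\ge s\,\Phi_T(a,x^0)\,\Phi_T(c,x^0)\ge s/2 .$$

**Tameness.** Within the pass, every product of consecutive factors $I+\bar R_t$ has norm at most $3(\ell+1)$, and $\|\bar X_t\|^2=O(s\ell^2)$. One premise is active at a time, so (5) gives $\sum_t\|\mathcal N_t\|=O(s\ell^3)$ over the pass. Expanding a product of the $J_t$ in the terms $\mathcal N_t$ bounds its norm by
$$3(\ell+1)\exp\Big(3(\ell+1)\sum_t\|\mathcal N_t\|\Big)=O(\ell).$$

In the joint phase, (8) gives $\|\bar X_t\|=O(\ell e^\Lambda)$, and so $\|\mathcal N_t\|=O(h\ell^3e^{2\Lambda})\le1$. Products of the $J_t$ in this phase have norm at most $e^\Lambda$. Over the whole run, $\sum_t\omega_t=O(\ell\Lambda)$. The run is therefore $d^{O(c_*)}$-tame.

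By Lemma 4, with probability at least $1-1/d$ every test margin is at least
$$\tfrac12d^{-c_*}-d^{-1/2+O(c_*)},$$
which is positive for small $c_*$ and large $d$. ∎
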